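\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\tX}{\widetilde X}
\newcommand{\hX}{\widehat X}
\newcommand{\oX}{\overline X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\newcommand{\algobox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{\bf SDPNAL$+$ without Constraint Qualifications: Convergence and Complexity of a Majorized Semismooth Newton-CG Augmented Lagrangian Method}
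\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method SDPNAL$+$ of Yang, Sun and Toh [arXiv:1406.0942] solves semidefinite programs with an additional polyhedral cone constraint. Its convergence theory assumes primal and dual Slater conditions, and the primal one fails for the quadratic assignment relaxations that are its main application. We remove both conditions. Keeping the iterations and changing only the stopping tests, to computable ones, we prove that all inner loops terminate on every feasible problem, and that the primal sequence converges if and only if the primal problem has an optimal solution. No KKT point is needed, and the duality gap may be positive. The rate is linear under quadratic growth, and with a fixed penalty the total number of Newton steps is polynomial in the reciprocal of the tolerance. The main new ingredient is an analysis of the semismooth Newton-CG method that permits unbounded iterates and arbitrary truncation of the CG process. It also shows that the Newton iterates converge as soon as they have an accumulation point, without constraint nondegeneracy.
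\end{abstract}

\section{Introduction}

We work in the space $\cS^n$ of real symmetric $n\times n$ matrices with the trace inner product. Let $\cK=\cS^n_+$, and let $\cP\subseteq\cS^n$ be a polyhedral convex cone with dual cone $\cP^*$. The leading example is the cone of entrywise nonnegative matrices. We write $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$, and $\norm{y}_V=\ip{y}{Vy}^{1/2}$ for a positive semidefinite operator $V$.

Given a linear map $\cA:\cS^n\to\R^m$, $b\in\R^m$ and $C\in\cS^n$, we study the pair
\begin{align*}
({\rm P})\quad & p^*:=\inf\{\ip{C}{X}\mid X\in\cF\}, && \cF:=\{X\in\cK\cap\cP\mid \cA X=b\},\\
({\rm D})\quad & \sup\{\ip{b}{y}\mid \cA^*y+S+Z=C,\ (y,S,Z)\in\Omega\}, && \Omega:=\R^m\times\cK\times\cP^*.
\end{align*}
The solution set of (P), possibly empty, is denoted by $\cF^*$. Our only standing assumption is the following.

\begin{assump}\label{as:feas}
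The set $\cF$ is nonempty.
\end{assump}

For $w=(y,S,Z)\in\Omega$ and $\sigma>0$, put
\[
L_\sigma(w;X)=-\ip{b}{y}+\ip{X}{\cA^*y+S+Z-C}+\frac\sigma2\norm{\cA^*y+S+Z-C}^2 .
\]
The augmented Lagrangian method for (D) is
\begin{equation}\label{eq:alm}
w^{k+1}\approx\operatorname*{arg\,min}_{w\in\Omega}L_{\sigma_k}(w;X^k),\qquad
X^{k+1}=X^k+\sigma_k(\cA^*y^{k+1}+S^{k+1}+Z^{k+1}-C).
\end{equation}
In SDPNAL$+$ \cite{YST}, which builds on SDPNAL \cite{ZST}, the minimization is done by a majorization scheme (MSNCG), and each iteration of that scheme calls a semismooth Newton-CG method (SNCG). The analysis in \cite{YST} rests on the generalized Slater condition
\begin{equation}\label{eq:slater}
\text{some } X_0\in\cF \text{ is positive definite and lies in } {\rm ri}\,\cP,\quad\text{and}\quad \cA({\rm span}\,\cP)=\R^m,
\end{equation}
which makes the level sets of the inner problems bounded. Under \eqref{eq:slater}, the accumulation points of SNCG and MSNCG are optimal \cite[Theorems 2.2 and 2.5]{YST}. If (D) also has a Slater point, then $\{X^k\}$ converges, and it does so linearly under a second order sufficient condition \cite[Theorems 3.1 and 3.2]{YST}. Condition \eqref{eq:slater} fails, however, for all the quadratic assignment relaxations solved in \cite{YST}; see Section~\ref{sec:ex}.

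Much is known about the outer iteration \eqref{eq:alm} by itself. Rockafellar's theory \cite{Roc} requires no Slater point, and Andrews, Carpentier and Taylor \cite{ACT} treat even infeasible problems. These results take sufficiently accurate inner solutions as given, and the criteria in \cite{Roc} involve the unknown inner optimal value. Cui, Sun and Toh \cite{CST16,CST19}, extending Luque \cite{Luq}, obtained linear rates under quadratic growth. Their computable criteria require a KKT point and strict feasibility or Robinson's constraint qualification. The convergence theorem for the computable criterion of Eckstein and Silva \cite{ES} presupposes a saddle point, and the primal-dual rates of Liao, Ding and Zheng \cite{LDZ} use strict complementarity. Complexity bounds in the absence of multipliers are known for first order penalty methods \cite{NPG}.

The obstacle lies in the inner loops. With exact subproblem solutions, MSNCG is Dykstra's algorithm, which converges for every feasible problem \cite{BD}; see \cite{WP} for rates under a relative interior condition. Without \eqref{eq:slater}, exact solutions need not exist, because the Newton equation may have no root. Im et al.\ \cite{IJTW} study this pathology and remove it by facial reduction. Other recent analyses of semismooth Newton methods assume bounded level sets in the convex case \cite{ADS} or concern polyhedral problems \cite{DFL}. We know of no earlier convergence theorem for SNCG on a semidefinite problem that is merely feasible.

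Section~\ref{sec:inner} supplies such a theorem. Under Assumption~\ref{as:feas}, the unmodified SNCG method generates a minimizing sequence (Theorem~\ref{thm:sncg}), which either converges or tends to infinity in norm (Theorem~\ref{thm:whole}). MSNCG then converges if one additional inner product is monitored (Theorem~\ref{thm:msncg}). Section~\ref{sec:outer} contains the main result: with computable tests, SDPNAL$+$ converges exactly when (P) is solvable (Theorem~\ref{thm:main}). It also gives the linear rate and a bound on the total number of Newton steps. Section~\ref{sec:ex} presents examples. All statements refer to exact arithmetic, and $c$ denotes a positive constant that may change from line to line.

\section{The Inner Problems without a Constraint Qualification}\label{sec:inner}

Fix $\sigma>0$ and $\tX\in\cS^n$. The inner problem is to minimize $\phi(w):=L_\sigma(w;\tX)$ over $\Omega$. Put
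\[
X(w):=\tX+\sigma(\cA^*y+S+Z-C),\qquad q(X):=\ip{C}{X}+\frac1{2\sigma}\norm{X-\tX}^2 ,
\]
and let $\hX:=\Pi_\cF(\tX-\sigma C)$ be the minimizer of $q$ on $\cF$. Since $\phi(w)=-\ip by+(\norm{X(w)}^2-\norm{\tX}^2)/(2\sigma)$, expanding the square gives
\begin{equation}\label{eq:id}
\phi(w)+q(U)=\frac1{2\sigma}\norm{X(w)-U}^2+\ip{\cA U-b}{y}+\ip{U}{S+Z}\qquad\forall\,U\in\cS^n .
\end{equation}
Define the gap, a computable surrogate for it, and the feasibility residual by
\begin{gather*}
\Gamma(w):=\phi(w)+q(\hX),\qquad \chi(w):=\ip{\cA X(w)-b}{y}+\ip{X(w)}{S+Z},\\
\res(X):=\norm{\cA X-b}+\dist(X,\cK)+\dist(X,\cP).
\end{gather*}

We need Sturm's error bound \cite{Stu} in the form given by Louren\c co \cite{Lou}. On bounded sets, the nonempty intersection of an affine set with a product of symmetric cones of ranks $r_i$ has a H\"older error bound with exponent $2^{-d}$. Here $d\le\sum_i(r_i-1)$, and $d=0$ if some feasible point is interior to the nonpolyhedral factors. Writing the inequalities of $\cP$ with slack variables, each of which lies in a cone of rank one, we obtain the following statement.

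\begin{lem}[\cite{Stu,Lou}]\label{lem:eb}
There is $\gamma\in(0,1]$ such that, on every bounded subset of $\cS^n$, $\dist(X,\cF)\le c\,\res(X)^\gamma$ for some $c$. One can always take $\gamma=2^{1-n}$, and one can take $\gamma=1$ if $\cF$ contains a positive definite matrix.
\end{lem}

We fix any valid exponent $\gamma$. The algorithms use $\gamma$, but never the constant $c$.

\begin{lem}\label{lem:gap}
For $w\in\Omega$,
\[
\frac1{2\sigma}\norm{X(w)-\hX}^2\le\Gamma(w)\le\chi(w)+c\,\res(X(w))^\gamma,
\]
where $c$ depends only on the data of {\rm (P)} and on upper bounds for $\norm{X(w)}$, $\norm{\tX}$ and $1/\sigma$.
\end{lem}

\begin{proof}
The first inequality is \eqref{eq:id} with $U=\hX$. With $U=X:=X(w)$, \eqref{eq:id} gives
$\Gamma(w)=\chi(w)+q(\hX)-q(X)\le\chi(w)+q(\Pi_\cF(X))-q(X)$.
Now use the Lipschitz continuity of $q$ on bounded sets and Lemma~\ref{lem:eb}.
\end{proof}

\subsection{The Semismooth Newton-CG Method}

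Fix also $Z\in\cP^*$ and put $M(y):=\tX+\sigma(\cA^*y+Z-C)$. The minimizer of $\phi(y,\cdot,Z)$ over $\cK$ is $S=\sigma^{-1}\Pi_\cK(-M(y))$, and for this $S$ we have $X(y,S,Z)=\Pi_\cK(M(y))$. The minimal value and its gradient are
\[
\psi(y)=-\ip by+\frac1{2\sigma}\big(\norm{\Pi_\cK(M(y))}^2-\norm{\tX}^2\big),\qquad \nabla\psi(y)=\cA\Pi_\cK(M(y))-b .
\]
The function $\psi$ is convex. By Lemma~\ref{lem:gap}, it is bounded below and $\Pi_\cK(M(y))$ is bounded on its level sets. Let $\hat\partial^2\psi(y):=\sigma\cA\,\partial\Pi_\cK(M(y))\cA^*$, where $\partial$ denotes the Clarke Jacobian.

\algobox{{\bf Algorithm SNCG} \cite{ZST,YST}. Choose $y^0\in\R^m$, $\mu\in(0,1/2)$ and $\tau_1,\tau_2,\delta\in(0,1)$. For $j=0,1,\dots$, while $g_j:=\nabla\psi(y^j)\ne0$:
\begin{description}
\item[Step 1.] Choose $V_j\in\hat\partial^2\psi(y^j)$ and set $\eps_j=\tau_1\min\{\tau_2,\norm{g_j}\}$. Obtain $d^j$ by applying any positive number of CG iterations, started at zero, to $(V_j+\eps_jI)d=-g_j$.
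\item[Step 2.] Set $y^{j+1}=y^j+\alpha_jd^j$, where $\alpha_j$ is the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $\psi(y^j+\alpha d^j)\le\psi(y^j)+\mu\alpha\ip{g_j}{d^j}$.
\end{description}}

If $g_j=0$, the sequence is continued as a constant. The CG stopping rule of \cite{YST} is covered, since its tolerance is smaller than $\norm{g_j}$.

\begin{remark}\label{rem:stat}
Without \eqref{eq:slater}, it is not enough to show that $g_j\to0$. Take $n=2$, $\sigma=1$, $\tX=C=Z=0$, $\cA X=(X_{11},2X_{12})$ and $b=0$. For $y=(-s^2,s)$ and $s\to\infty$, the positive eigenvalue of $M(y)$ tends to $1$ and $\Pi_\cK(M(y))\to{\rm Diag}(0,1)$. Hence $\nabla\psi(y)\to0$, whereas $\psi(y)\to1/2>0=\inf\psi$.
\end{remark}

We therefore have to control the growth of $\norm{y^j}$. The first observation is that $y$ stays bounded in the seminorm of the generalized Hessian. Every $W\in\partial\Pi_\cK(M)$ is self-adjoint with $0\preceq W\preceq I$ \cite{MSZ}. Moreover $W(M)=\Pi_\cK(M)$: this is Euler's identity at points where the positively homogeneous map $\Pi_\cK$ is differentiable, and it passes to limits and convex combinations. For $V=\sigma\cA W\cA^*\in\hat\partial^2\psi(y)$, it follows that
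\begin{equation}\label{eq:euler}
\norm{y}_V=\sigma^{-1/2}\norm{M(y)-M(0)}_W\le\sigma^{-1/2}\big(\norm{\Pi_\cK(M(y))}+\norm{M(0)}\big).
\end{equation}

The second observation concerns truncated CG directions. Its proof uses the classical description of CG by Ritz values, as in the quadrature error bounds of \cite{GM}.

\begin{lem}\label{lem:cg}
Let $V\in\cS^m_+$, $\eps>0$, $H=V+\eps I$ and $g\neq0$. Let $d$ be the iterate after $i\ge1$ CG steps for $Hd=-g$, started at zero. Put $\lambda:=\norm{d}_H$ and $\nu:=\sqrt\eps\,\norm{g}_{H^{-1}}$. Then
\begin{enumerate}
\item[{\rm (a)}] $-\ip gd=\lambda^2\ge\nu\norm d>0$;
\item[{\rm (b)}] $\ip dy\le\sqrt{m/\eps}\;\norm y_V\,\lambda^2/\nu$ for every $y$ with $\ip gy\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
CG stops once the Krylov space stops growing, so we may assume that $\mathcal L={\rm span}\{g,Hg,\dots,H^{i-1}g\}$ has dimension $i\le m$. Let $T$ be the compression of $H$ to $\mathcal L$, with eigenvalues $\eps\le\theta_1\le\dots\le\theta_i$. Let $\xi_1,\dots,\xi_i$ be the coordinates of $g$ in a corresponding orthonormal eigenbasis. Then $d=-T^{-1}g\ne0$, and so
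\begin{equation}\label{eq:ritz}
-\ip gd=\lambda^2=\sum_{a=1}^i\xi_a^2/\theta_a,\qquad \lambda^2\ge\theta_1\norm d^2 .
\end{equation}
For every polynomial $f$ of degree less than $i$ we have $f(H)g=f(T)g$. Define the polynomial $p$ by $1-xp(x)=\prod_{a=1}^i(1-x/\theta_a)$. Then $p(\theta_a)=1/\theta_a$, and therefore $d=-p(H)g$.

(a) Let $v=\prod_{a=2}^i(I-H/\theta_a)g=\prod_{a=2}^i(I-T/\theta_a)g$. This is $\xi_1\prod_{a\ge2}(1-\theta_1/\theta_a)$ times the first eigenvector. Hence $\ip v{Hv}=\theta_1\norm v^2$ and $\norm v^2\le\xi_1^2\le\theta_1\lambda^2$. Since $g+Hd=v-Hv/\theta_1$,
\[
\norm g_{H^{-1}}^2-\lambda^2=\norm{g+Hd}^2_{H^{-1}}=\norm v_{H^{-1}}^2-\frac{\norm v^2}{\theta_1}\le\Big(\frac1\eps-\frac1{\theta_1}\Big)\theta_1\lambda^2 .
\]
Thus
\begin{equation}\label{eq:nu}
\nu^2\le\theta_1\lambda^2 .
\end{equation}
Together with \eqref{eq:ritz}, this gives $\nu^2\norm d^2\le\lambda^4$.

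(b) Let $h$ be the polynomial $(p(\eps)-p(x))/(x-\eps)$ and put $z=h(H)g=h(T)g$. Then $d=-p(\eps)g+Vz$. From $\eps p(\eps)=1-\prod_a(1-\eps/\theta_a)$ we get $1/\theta_1\le p(\eps)\le\min\{1/\eps,m/\theta_1\}$. Consequently, whenever $\theta_a>\eps$,
\[
0\le(\theta_a-\eps)h(\theta_a)=p(\eps)-\frac1{\theta_a}\le\frac m{\theta_1},\qquad h(\theta_a)\le\frac{1/\eps-1/\theta_a}{\theta_a-\eps}=\frac1{\eps\theta_a}.
\]
By \eqref{eq:ritz} and \eqref{eq:nu},
\[
\norm z_V^2=\sum_a\xi_a^2(\theta_a-\eps)h(\theta_a)^2\le\frac{m\lambda^2}{\eps\theta_1}\le\frac{m\lambda^4}{\eps\nu^2}.
\]
Finally, $\ip dy=-p(\eps)\ip gy+\ip{Vz}y\le\norm z_V\norm y_V$.
\end{proof}

Let $\lambda_j$ and $\nu_j$ be these quantities at step $j$ of SNCG. Put $D_j:=\psi(y^j)-\psi(y^{j+1})$ and $\Lambda:=1+\sigma\norm\cA^2$. The gradient of $\psi$ is $\Lambda$-Lipschitz and $\norm{V_j+\eps_jI}\le\Lambda$. Hence the line search accepts every $\alpha\le\lambda_j^2/(\Lambda\norm{d^j}^2)$. This bound is at most one, so $\alpha_j\ge\delta\lambda_j^2/(\Lambda\norm{d^j}^2)$. Lemma~\ref{lem:cg}(a) now yields
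\begin{equation}\label{eq:dec}
D_j\ge\mu\alpha_j\lambda_j^2\ge\mu\nu_j\norm{y^{j+1}-y^j},\qquad D_j\ge\frac{\mu\delta}\Lambda\nu_j^2 .
\end{equation}
The definitions of $\eps_j$ and $\nu_j$ and the Cauchy--Schwarz inequality give
\begin{gather}
\eps_j\ge\tau_1\tau_2\min\{1,\norm{g_j}\},\qquad \nu_j^2\ge\eps_j\norm{g_j}^2/\Lambda,\label{eq:low}\\
\ip{g_j}v\le\nu_j\big(\norm v^2+\norm v_{V_j}^2/\eps_j\big)^{1/2}\qquad\forall\,v\in\R^m.\label{eq:cs}
\end{gather}

For $t,u\in(0,1]$, consider the test
\begin{equation}\label{eq:test}
\norm{\nabla\psi(y)}\le t\quad\text{and}\quad\ip{\nabla\psi(y)}y\le u .
\end{equation}
The next lemma bounds the number of steps at which it can fail. We let $\psi$ change between steps so that the lemma also covers a whole sequence of warm starts.

\begin{lem}\label{lem:count}
Let $y^0,\dots,y^J$ be linked by steps of SNCG with a common $\sigma$, where $\tX$ and $Z$ may depend on the step. Suppose that, for every $j<J$, the point $y^j$ fails \eqref{eq:test} for the function used at step $j$, and $\norm{y^j}_{V_j}\le B$, where $B\ge1$. Suppose also that $\sum_{j<J}D_j\le D$. Then, with $R:=B^2u^{-3}+t^{-3/2}$,
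\[
J\le c\,D\,u^{-2}\big(\norm{y^0}+(1+D)^2R\big)^2,
\]
where $c$ depends only on $m,\Lambda,\mu,\delta,\tau_1,\tau_2$.
\end{lem}

\begin{proof}
Put $\Theta_j:=(\norm{y^j}^2+R^2)^{1/2}\ge R\ge1$. We claim that
\begin{equation}\label{eq:claim}
u/\Theta_j\le c\,\nu_j,\qquad \Theta_{j+1}^{1/2}-\Theta_j^{1/2}\le c\,R^{1/2}D_j .
\end{equation}

Suppose first that $\norm{g_j}>t$. By \eqref{eq:low}, $u/\Theta_j\le1/R\le t^{3/2}\le c\nu_j$. By concavity of the square root and \eqref{eq:dec},
\[
\Theta_{j+1}^{1/2}-\Theta_j^{1/2}\le\frac{\norm{y^{j+1}-y^j}}{2R^{1/2}}\le\frac{D_j}{2\mu\nu_jR^{1/2}}\le cR^{1/2}D_j .
\]

Otherwise $\ip{g_j}{y^j}>u$. Then $\norm{g_j}\ge u/\Theta_j$, so $1/\eps_j\le c\Theta_j/u$. Since $B^2/u\le\Theta_j$, inequality \eqref{eq:cs} with $v=y^j$ gives $u\le c\nu_j\Theta_j$. Next we use Lemma~\ref{lem:cg}(b), the bound $\norm{d^j}^2\le\lambda_j^2/\eps_j$ and \eqref{eq:dec}:
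\[
\Theta_{j+1}^2-\Theta_j^2=2\alpha_j\ip{d^j}{y^j}+\alpha_j^2\norm{d^j}^2
\le cD_j\Big(\frac B{\sqrt{\eps_j}\,\nu_j}+\frac1{\eps_j}\Big)\le cD_jB\Big(\frac{\Theta_j}u\Big)^{3/2}.
\]
Concavity of the fourth root gives $\Theta_{j+1}^{1/2}-\Theta_j^{1/2}\le(\Theta_{j+1}^2-\Theta_j^2)/(4\Theta_j^{3/2})\le cBu^{-3/2}D_j$. As $Bu^{-3/2}\le R^{1/2}$, this proves \eqref{eq:claim}.

Summing the second part of \eqref{eq:claim} gives $\Theta_j\le\overline\Theta:=c(\norm{y^0}+(1+D)^2R)$ for all $j\le J$. The first part and \eqref{eq:dec} then give $(u/\overline\Theta)^2\le cD_j$. It remains to sum over $j<J$.
\end{proof}

\begin{thm}\label{thm:sncg}
Under Assumption~\ref{as:feas}, every sequence generated by SNCG satisfies $\nabla\psi(y^j)\to0$ and $\psi(y^j)\to\inf\psi$. For all $t,u\in(0,1]$, some iterate passes the test \eqref{eq:test}.
\end{thm}

\begin{proof}
Since $\psi$ is bounded below, $\sum_jD_j<\infty$. Hence $g_j\to0$ by \eqref{eq:dec} and \eqref{eq:low}. By \eqref{eq:euler}, the numbers $\norm{y^j}_{V_j}$ are bounded, so Lemma~\ref{lem:count} shows that some $y^j$ passes \eqref{eq:test}. For this iterate and any $y\in\R^m$, convexity gives
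$\psi(y^j)\le\psi(y)+\ip{g_j}{y^j-y}\le\psi(y)+u+t\norm y$.
The values $\psi(y^j)$ are nonincreasing and $t,u$ are arbitrary, so their limit is at most $\psi(y)$.
\end{proof}

In \cite[Theorem 2.3]{YST}, convergence of the whole sequence is obtained, together with a superlinear rate, from constraint nondegeneracy and accurate CG solves. Convergence itself needs neither. The standard \L ojasiewicz argument for descent methods \cite{AMA} does not apply directly, because the angle between $d^j$ and $-g_j$ need not stay away from $\pi/2$. We instead prove a \L ojasiewicz inequality for $\nu_j$, by the curve selection technique of Kurdyka \cite{Kur}. The passage from semismoothness to a chain rule along curves is as in \cite{DD}.

\begin{thm}\label{thm:whole}
Under Assumption~\ref{as:feas}, a sequence generated by SNCG either satisfies $\norm{y^j}\to\infty$, or has finite length and converges to a minimizer of $\psi$. The latter always occurs if $\psi$ has bounded level sets, in particular under \eqref{eq:slater}.
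\end{thm}

\begin{proof}
Assume that $g_j\ne0$ for all $j$ and that $\{y^j\}$ has an accumulation point $\bar y$. By Theorem~\ref{thm:sncg}, $\bar y$ is a minimizer. Let $\mathcal B$ be the closed unit ball around $\bar y$. It contains nonoptimal iterates, so $\psi-\psi(\bar y)$ takes all small positive values on $\mathcal B$.

For nonoptimal $y$ and $V\in\hat\partial^2\psi(y)$, define $\eps(y)$ and $\nu(y,V)$ by the formulas used for $\eps_j$ and $\nu_j$. The graph of $\hat\partial^2\psi$ over $\mathcal B$ is compact and semialgebraic. For small $s>0$ we can therefore choose, semialgebraically in $s$, a pair $(y(s),V(s))$ in this graph that minimizes $\nu$ subject to $\psi(y)-\psi(\bar y)=s$. Let $\nu(s)$ be the minimum and put $g(s)=\nabla\psi(y(s))$.

Bounded semialgebraic functions of one variable have convergent Puiseux expansions at $0^+$ with nonnegative exponents \cite{BCR}. Thus $y(s),V(s),g(s)$ are continuously differentiable for small $s$, and for some $a\in(0,1]$,
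\[
\norm{y'(s)}\le c\,s^{a-1},\qquad \norm{g'(s)}\le c\,\norm{g(s)}/s .
\]
Since $g(s)\to0$, we have $\eps(y(s))=\tau_1\norm{g(s)}$ for small $s$. Semismoothness of $\Pi_\cK$ \cite{SS} gives
\[
g(s+h)-g(s)-V(s+h)\big(y(s+h)-y(s)\big)=o(|h|),
\]
and hence $g'(s)=V(s)y'(s)$. Differentiating $\psi(y(s))=\psi(\bar y)+s$ and applying the Cauchy--Schwarz inequality as in \eqref{eq:cs}, we obtain
\[
1=\ip{g}{y'}\le\nu(s)\Big(\norm{y'}^2+\frac{\ip{y'}{g'}}{\tau_1\norm g}\Big)^{1/2}\le c\,\nu(s)\big(s^{2a-2}+s^{a-2}\big)^{1/2}\le c\,\nu(s)\,s^{a/2-1}.
\]

Put $s_j=\psi(y^j)-\psi(\bar y)$, which decreases to zero. If $j$ is large and $y^j\in\mathcal B$, then $\nu_j\ge\nu(s_j)$. So \eqref{eq:dec} and concavity give
\[
\norm{y^{j+1}-y^j}\le c\,s_j^{a/2-1}(s_j-s_{j+1})\le c_1\big(s_j^{a/2}-s_{j+1}^{a/2}\big)
\]
with a fixed constant $c_1$. Choose a large $j_0$ with $\norm{y^{j_0}-\bar y}+c_1s_{j_0}^{a/2}<1$. By induction, all later iterates stay in $\mathcal B$ and the remaining length is at most $c_1s_{j_0}^{a/2}$. Hence $y^j\to\bar y$.
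\end{proof}

\subsection{The Majorized Method}

The following is the majorized method of \cite{YST}, with their criteria (A1) and (A2) replaced by the test (A).

\algobox{{\bf Algorithm MSNCG.} Choose $w^0=(y^0,S^0,Z^0)\in\Omega$ and $t_l\in(0,1]$ with $t_l\to0$. For $l=0,1,\dots$:
\begin{description}
\item[Step 1.] Let $\psi_l$ be the function $\psi$ for $Z=Z^l$. Run SNCG on $\psi_l$ from $y^l$ to obtain $y^{l+1}$, possibly equal to $y^l$, such that
\[
{\rm (A)}\qquad \norm{\nabla\psi_l(y^{l+1})}\le t_l,\qquad \ip{\nabla\psi_l(y^{l+1})}{y^{l+1}}\le t_l^\gamma .
\]
\item[Step 2.] Set $S^{l+1}=\Pi_\cK(C-\cA^*y^{l+1}-Z^l-\sigma^{-1}\tX)$ and then $Z^{l+1}=\Pi_{\cP^*}(C-\cA^*y^{l+1}-S^{l+1}-\sigma^{-1}\tX)$.
\end{description}}

Step 1 can be completed in finitely many Newton steps by Theorem~\ref{thm:sncg}. The tolerances need not be summable. Write $X^l=X(w^l)$ and $\Delta_l=Z^{l+1}-Z^l$. For $l\ge1$ define
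\begin{equation}\label{eq:E}
r_l:=\norm{\cA X^l-b}+\sigma\norm{\Delta_{l-1}},\qquad E_l:=r_l^\gamma+\max\{\chi(w^l),0\}.
\end{equation}
Evaluating $E_l$ requires no additional eigenvalue decomposition.

\begin{lem}\label{lem:sweep}
For all $l\ge0$, we have $\res(X^{l+1})\le r_{l+1}$ and
\begin{gather}
\Gamma(w^{l+1})+\frac\sigma2\norm{\Delta_l}^2\le\Gamma(w^l),\qquad \Gamma(w^{l+1})\le cE_{l+1},\label{eq:sw1}\\
E_{l+1}+\frac\sigma2\norm{Z^{l+1}}^2\le\frac\sigma2\norm{Z^l}^2+c\,(t_l+\norm{\Delta_l})^\gamma .\label{eq:sw2}
\end{gather}
Here $c$ depends only on the data of {\rm (P)}, on $\sigma$, and on upper bounds for $\norm{\tX}$ and $\Gamma(w^0)$.
\end{lem}

\begin{proof}
Let $w'=(y^{l+1},S^{l+1},Z^l)$ and $X'=X(w')=X^{l+1}-\sigma\Delta_l$. Moreau's decomposition gives
\[
X'\in\cK,\quad\ip{X'}{S^{l+1}}=0,\qquad X^{l+1}\in\cP,\quad\ip{X^{l+1}}{Z^{l+1}}=0 .
\]
Also $\cA X'-b=\nabla\psi_l(y^{l+1})$. Hence $\res(X^{l+1})\le r_{l+1}\le c(t_l+\norm{\Delta_l})$.

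We have $\phi(w')=\psi_l(y^{l+1})\le\psi_l(y^l)\le\phi(w^l)$, and
\[
\phi(w')-\phi(w^{l+1})=\frac{\norm{X'}^2-\norm{X^{l+1}}^2}{2\sigma}=\ip{X^{l+1}}{Z^l}+\frac\sigma2\norm{\Delta_l}^2\ge\frac\sigma2\norm{\Delta_l}^2 .
\]
This proves the first part of \eqref{eq:sw1}. By Lemma~\ref{lem:gap}, $X^l$ and $\Delta_l$ are then bounded in terms of the stated quantities, and
\[
0\le\Gamma(w^{l+1})\le\chi(w^{l+1})+c\,r_{l+1}^\gamma .
\]
This gives the second part of \eqref{eq:sw1}, and also $E_{l+1}\le\chi(w^{l+1})+c\,r_{l+1}^\gamma$. Finally,
\begin{align*}
\chi(w^{l+1})&=\ip{\nabla\psi_l(y^{l+1})}{y^{l+1}}+\sigma\ip{\Delta_l}{\cA^*y^{l+1}+S^{l+1}}\\
&\le t_l^\gamma+\ip{\Delta_l}{X^{l+1}-\tX+\sigma C}-\sigma\ip{\Delta_l}{Z^{l+1}}\\
&\le t_l^\gamma+c\norm{\Delta_l}+\frac\sigma2\big(\norm{Z^l}^2-\norm{Z^{l+1}}^2\big).
\end{align*}
Since $\Delta_l$ is bounded, \eqref{eq:sw2} follows.
\end{proof}

\begin{thm}\label{thm:msncg}
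Under Assumption~\ref{as:feas}, Algorithm MSNCG satisfies
\[
\phi(w^l)\to\inf_\Omega\phi=-q(\hX),\qquad X^l\to\hX,\qquad \norm{Z^{l+1}-Z^l}\to0,\qquad\liminf_{l\to\infty}E_l=0 .
\]
Every accumulation point of $\{w^l\}$ minimizes $\phi$ over $\Omega$.
\end{thm}

\begin{proof}
By \eqref{eq:sw1}, $\Delta_l\to0$. Summing \eqref{eq:sw2} then shows that $L^{-1}\sum_{l=1}^LE_l\to0$, so $\liminf E_l=0$. By \eqref{eq:sw1} again, $\Gamma(w^l)$ decreases to zero. The remaining assertions follow from Lemma~\ref{lem:gap} and the continuity of $\phi$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:msncg} contains \cite[Theorem 2.5]{YST}. Criterion (A2) of that paper forces $\nabla\psi_l(y^{l+1})\to0$, and under \eqref{eq:slater} the iterates lie in a bounded level set. So from some index on, every run considered there satisfies (A) for a suitable sequence $t_l\to0$.
\end{remark}

\section{The Augmented Lagrangian Method without a Constraint Qualification}\label{sec:outer}

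The outer loop is stopped by means of \eqref{eq:E}. The starting point is arbitrary, so the warm start stage of \cite{YST} can be retained.

\algobox{{\bf Algorithm SDPNAL$+$.} Choose $X^0\in\cS^n$, $w^0\in\Omega$, penalties $0<\sigma_0\le\sigma_1\le\cdots$, and tolerances $\eta_k\in(0,1]$ with $\sum_k\eta_k<\infty$. For $k=0,1,\dots$:
\begin{description}
\item[Step 1.] Run at least one iteration of MSNCG with $\tX=X^k$ and $\sigma=\sigma_k$, starting from $w^k$. Stop at an iterate, called $w^{k+1}$, at which the value $e_k$ of $E_l$ satisfies
\[
{\rm (C1)}\qquad\sigma_ke_k\le\eta_k .
\]
\item[Step 2.] Set $X^{k+1}=X^k+\sigma_k(\cA^*y^{k+1}+S^{k+1}+Z^{k+1}-C)$.
\end{description}}

A subscript $k$ on $q,\Gamma,\chi,\hX$ refers to the $k$th inner problem.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:feas}, every iteration of SDPNAL$+$ can be completed with finitely many MSNCG iterations and Newton steps. Moreover, the following hold.
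\begin{enumerate}
\item[{\rm (a)}] If {\rm (P)} has an optimal solution, then $\{X^k\}$ converges to some $\oX\in\cF^*$, and
\[
\cA^*y^k+S^k+Z^k-C\to0,\qquad\ip b{y^k}\to p^* .
\]
Any accumulation point of $\{w^k\}$ solves {\rm (D)}.
\item[{\rm (b)}] If {\rm (P)} has no optimal solution, then $\{X^k\}$ is unbounded.
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from Theorems~\ref{thm:sncg} and \ref{thm:msncg}. Write $\chi_k=\chi_k(w^{k+1})$, and note that $\chi_k\le e_k$ and $\res(X^{k+1})^\gamma\le e_k\to0$. For $U\in\cF$, subtract \eqref{eq:id} at $X^{k+1}$ from \eqref{eq:id} at $U$. Since $\ip U{S^{k+1}+Z^{k+1}}\ge0$, this gives
\begin{equation}\label{eq:fejer}
\norm{X^{k+1}-U}^2+\norm{X^{k+1}-X^k}^2+2\sigma_k\ip C{X^{k+1}-U}\le\norm{X^k-U}^2+2\sigma_k\chi_k .
\end{equation}

(a) Fix $U\in\cF^*$ and put $a_k=\norm{X^k-U}$. The point $X'=U+(X^{k+1}-U)/(1+a_{k+1})$ lies in the unit ball around $U$, and $\res(X')\le\res(X^{k+1})$ by convexity. Lemma~\ref{lem:eb} on this ball gives
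\[
\frac{\ip C{X^{k+1}-U}}{1+a_{k+1}}=\ip C{X'}-p^*\ge-\norm C\dist(X',\cF)\ge-c\,e_k .
\]
Inserting this in \eqref{eq:fejer} and using (C1), we obtain
\begin{equation}\label{eq:quasi}
a_{k+1}^2+\norm{X^{k+1}-X^k}^2\le a_k^2+c\,\eta_k(1+a_{k+1}).
\end{equation}
Thus $A_k:=\max_{i\le k}a_i$ satisfies $A_k^2\le a_0^2+c(1+A_k)\sum_i\eta_i$, and $\{a_k\}$ is bounded. It now follows from \eqref{eq:quasi} that $\{a_k\}$ converges and $X^{k+1}-X^k\to0$. By \eqref{eq:fejer}, $\limsup\ip C{X^k}\le p^*$. Since $\res(X^k)\to0$, any accumulation point $\oX$ of $\{X^k\}$ belongs to $\cF^*$. Taking $U=\oX$ shows that $X^k\to\oX$.

The dual residual at $w^{k+1}$ equals $(X^{k+1}-X^k)/\sigma_k$, so it tends to zero. Inequality \eqref{eq:fejer} with $U=\oX$, divided by $2\sigma_k$, gives $\liminf\chi_k\ge0$. Hence $\chi_k\to0$ and
\[
\ip b{y^{k+1}}=\ip{X^{k+1}}{\cA^*y^{k+1}+S^{k+1}+Z^{k+1}}-\chi_k\to p^* .
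\]
An accumulation point of $\{w^k\}$ is therefore feasible for (D) with value $p^*$, and it is optimal by weak duality.

(b) Summing \eqref{eq:fejer} and using $\sum_k\sigma_k=\infty$, we get $\liminf\ip C{X^k}\le\ip CU$ for every $U\in\cF$. If $\{X^k\}$ were bounded, an accumulation point attaining this lower limit would be feasible, and hence optimal.
\end{proof}

\begin{remark}
In case (a), the values $L_{\sigma_0}(w^k;X^0)$ are bounded. Under \eqref{eq:slater}, the level sets of this function are bounded \cite[Lemma 2.1]{YST}, so one recovers the boundedness of $\{w^k\}$ asserted in \cite[Theorem 3.1]{YST}.
\end{remark}

For the rate we assume quadratic growth at the limit: for some $\kappa>0$,
\begin{equation}\label{eq:qg}
\ip CX-p^*\ge\kappa\dist^2(X,\cF^*)\qquad\text{for all $X\in\cF$ near $\oX$}.
\end{equation}
This is implied by the second order sufficient condition of \cite[Theorem 3.2]{YST}; see \cite[Theorem 3.137]{BS}. Unlike that condition, it involves no multipliers and allows multiple solutions. We also use the optional test
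\[
{\rm (C2)}\qquad\sigma_ke_k\le\delta_k^2\norm{X^{k+1}-X^k}^2,\qquad0<\delta_k\to0 .
\]
Unless $X^k$ is already optimal, $\hX_k\ne X^k$, and Theorem~\ref{thm:msncg} shows that (C1) and (C2) hold together after finitely many iterations. The next proof is the usual proximal point argument \cite{Luq,CST19}. What is new is that it now applies to computable iterates without a KKT point.

\begin{thm}\label{thm:rate}
Suppose that $\cF^*\neq\emptyset$ and that \eqref{eq:qg} holds at $\oX=\lim X^k$. Then, for all large $k$,
\begin{equation}\label{eq:rate}
\dist(X^{k+1},\cF^*)\le\frac{\dist(X^k,\cF^*)}{1+\kappa\sigma_k}+c\sqrt{\sigma_ke_k}\,.
\end{equation}
If {\rm (C2)} is also imposed, then
\[
\dist(X^{k+1},\cF^*)\le\Big(\frac1{1+\kappa\sigma_k}+O(\delta_k)\Big)\dist(X^k,\cF^*).
\]
The convergence of the distances is then Q-linear, and Q-superlinear if $\sigma_k\to\infty$.
\end{thm}

\begin{proof}
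Since $\{X^k\}$ is bounded and $\sigma_k\ge\sigma_0$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:prox}
\norm{X^{k+1}-\hX_k}\le c\sqrt{\sigma_ke_k}
\end{equation}
with $c$ independent of $k$. In particular $\hX_k\to\oX$. As $\hX_k=\Pi_\cF(X^k-\sigma_kC)$,
\begin{equation}\label{eq:vi}
\ip{X^k-\hX_k}{\hX_k-U}\ge\sigma_k\big(\ip C{\hX_k}-p^*\big)\ge0\qquad\forall\,U\in\cF^* .
\end{equation}
Take $U=\Pi_{\cF^*}(\hX_k)$ and $\rho=\norm{\hX_k-U}$. For large $k$, \eqref{eq:qg} and \eqref{eq:vi} give $\ip{X^k-U}{\hX_k-U}\ge(1+\kappa\sigma_k)\rho^2$. Also $\ip{X-U}{\hX_k-U}\le0$ for every $X\in\cF^*$. Subtracting, we get $\dist(X^k,\cF^*)\ge(1+\kappa\sigma_k)\rho$. With \eqref{eq:prox}, this proves \eqref{eq:rate}.

Inequality \eqref{eq:vi} also gives $\norm{\hX_k-X^k}\le\dist(X^k,\cF^*)$. Under (C2), \eqref{eq:prox} therefore yields $\norm{X^{k+1}-X^k}\le2\dist(X^k,\cF^*)$ for large $k$. Hence $\sqrt{\sigma_ke_k}\le2\delta_k\dist(X^k,\cF^*)$, and the second estimate follows from \eqref{eq:rate}.
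\end{proof}

The dual iterates may diverge, and warm starts pass them from one inner problem to the next. The total work is nevertheless polynomially bounded.

\begin{thm}\label{thm:work}
Suppose that $\cF^*\ne\emptyset$. Let $\sigma_k\equiv\sigma$, let $\{\eta_k\}$ be nonincreasing, and let $t_l=(l+1)^{-1/2}$. Stop SNCG and MSNCG as soon as {\rm (A)} and {\rm (C1)}, respectively, are satisfied. Then, for a constant $c$ independent of $k$, the first $k\ge1$ outer iterations use at most
\[
c\,k\,\eta_k^{-2/\gamma}\ \text{ MSNCG iterations}\qquad\text{and}\qquad c\,k^{12}\,\eta_k^{-6-4/\gamma}\ \text{ Newton steps}.
\]
If \eqref{eq:qg} holds and $\eta_k=\vartheta^{2k}$ with $(1+\kappa\sigma)^{-1}<\vartheta<1$, then $\dist(X^k,\cF^*)\le\epsilon$ is reached within $O(\epsilon^{-12-8/\gamma}\log^{12}(1/\epsilon))$ Newton steps.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}(a), the matrices $X^i$ and the initial gaps $\Gamma_i(w^i)\le L_\sigma(w^i;X^i)+q_i(\oX)$ are bounded. Hence Lemma~\ref{lem:sweep} holds with one constant for all inner problems.

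Suppose that outer iteration $i$ uses $N_i$ MSNCG iterations, and put $N=\sum_{i<k}N_i\ge k$. By \eqref{eq:sw1} and the Cauchy--Schwarz inequality, the sum of $t_l+\norm{\Delta_l}$ over that inner problem is at most $c\sqrt{N_i}$. Its sum over all $N$ iterations is thus at most $c\sqrt{kN}$. By H\"older's inequality, the sum of $(t_l+\norm{\Delta_l})^\gamma$ is at most $cN(k/N)^{\gamma/2}$. Because of the warm starts, \eqref{eq:sw2} telescopes across the outer iterations. Using all its partial sums, we obtain
\begin{equation}\label{eq:total}
\sum E_l\le cN(k/N)^{\gamma/2},\qquad\max\norm{Z^l}^2\le cN(k/N)^{\gamma/2},
\end{equation}
where the sum and the maximum run over all these iterations. All but at most $k$ of the $N$ values $E_l$ exceed $\eta_k/\sigma$. So either $N\le2k$ or $\eta_k\le c(k/N)^{\gamma/2}$. In both cases $N\le ck\eta_k^{-2/\gamma}$.

Now apply Lemma~\ref{lem:count} to the chain of all Newton steps taken. Each starts at a point that fails (A), and hence fails \eqref{eq:test} with $t=N^{-1/2}$ and $u=N^{-\gamma/2}$. The gap never increases within an inner problem. Therefore we can take $D=ck$, and by Lemma~\ref{lem:gap} the matrices $\Pi_\cK(M(y))$ are uniformly bounded along the chain. By \eqref{eq:euler} and \eqref{eq:total}, we can take $B^2=ckN^{1-\gamma/2}$. Then $R\le ckN^{1+\gamma}$, and the number of Newton steps is at most
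\[
c\,kN^\gamma\big(k^3N^{1+\gamma}\big)^2=c\,k^7N^{2+3\gamma}\le c\,k^{12}\eta_k^{-6-4/\gamma}.
\]
For the last assertion, \eqref{eq:rate} and (C1) give $\dist(X^k,\cF^*)=O(\vartheta^k)$. It thus suffices to take $k=O(\log(1/\epsilon))$ with $\eta_k$ of order $\epsilon^2$.
\end{proof}

\begin{remark}
The exponents in Theorem~\ref{thm:work} are not claimed to be sharp, and the constants depend on the instance. The universal value $\gamma=2^{1-n}$ shows that no prior information about (P) is needed for convergence. In computations one would want the largest exponent known to be valid for the problem class.
\end{remark}

\section{Examples}\label{sec:ex}

In this section $\cP$ is the cone of entrywise nonnegative matrices.

\medskip
(i) \emph{Quadratic assignment problems.} The relaxation of Povh and Rendl \cite{PR} used in \cite{YST} has a variable $Y$ with $r\times r$ blocks $Y^{ij}$, $1\le i,j\le r$, where $r\ge2$. Its constraints include $\sum_iY^{ii}=I$ and $\mathbf 1^TY^{ij}\mathbf 1=1$, where $\mathbf 1$ is the vector of ones. Such relaxations are known to lack Slater points \cite{ZKRW}. Indeed, $v=(\mathbf 1;-\mathbf 1;0;\dots;0)$ satisfies $v^TYv=1+1-2=0$ for every feasible $Y$. So \eqref{eq:slater} fails, and the convergence theorems of \cite{YST} do not apply. The feasible set is nonempty, and it is compact because ${\rm tr}\,Y=r$. Theorems~\ref{thm:main}(a) and \ref{thm:work} therefore cover every instance, with no facial reduction.

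\medskip
(ii) \emph{Stable set problems.} In the relaxation $\theta_+(G)$, a feasible $X\in\cK\cap\cP$ has trace one and vanishes on the edges of $G$. If $G$ has an edge, no feasible point lies in ${\rm ri}\,\cP$, so \eqref{eq:slater} fails again. The feasible set is compact and contains $I/n$. Hence the same theorems apply with $\gamma=1$.

\medskip
(iii) \emph{A positive duality gap.} Consider the following variant of a textbook example in $\cS^4$:
\[
\min\{X_{11}+X_{44}\mid X_{22}=0,\ X_{11}+2X_{23}=1,\ X\in\cK\cap\cP\}.
\]
Every feasible matrix has a zero second row and $X_{11}=1$, so $p^*=1$. Dual feasibility gives $S_{33}+Z_{33}=0$, hence $S_{23}=0$ and $y_2=-Z_{23}\le0$. The dual objective is $y_2$ and $y=0$ is feasible, so the dual value is $0$. Thus no KKT point exists.

Replacing the last row and column of $X\in\cF$ by zeros gives an optimal solution. Therefore
\[
\dist^2(X,\cF^*)\le X_{44}^2+2X_{14}^2+2X_{34}^2\le X_{44}(X_{44}+2+2X_{33}),
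\]
and \eqref{eq:qg} holds at every solution. By Theorems~\ref{thm:main} and \ref{thm:rate}, SDPNAL$+$ with (C1) and (C2) converges at a linear rate, and $\ip b{y^k}\to1$. At the same time $\norm{w^k}\to\infty$, since an accumulation point would be dual feasible with value $1$.

\end{document}
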